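# A Local Polynomial Estimator for Errors-in-Variables Regression When the Error Depends on the Unobserved Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The deconvolution local polynomial estimator of Delaigle, Fan and Carroll (2009) requires the measurement error to be independent of the true covariate. We remove this requirement for ordinary smooth errors. We assume that the conditional error law is known and complete, that its characteristic function has the same decay of order $\beta$ at all covariate values up to a positive factor, and that it varies with the covariate only on a compact set. This variation has Hölder smoothness $a\in[0,\beta)$, where $a=0$ means mere measurability. Our estimator reduces to theirs under independence. It is asymptotically normal, with a bias of the error-free form and a variance of the classical order, under an explicit condition linking the bandwidth, $a$ and the smoothness $\alpha$ of the design density. For regression functions of smoothness $s\ge\alpha$, its pointwise rate is $n^{-s/(2s+2\beta+1)}+n^{-(a+\alpha)/(2\alpha+2\beta)}$. This rate is minimax optimal for Laplace and Gamma errors whose scale function ranges over a small Hölder ball.

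**Keywords:** Asymptotic normality, Deconvolution, Fredholm equation, Local polynomial, Minimax rate, Nonclassical measurement error.

## 1 Introduction

The precision of a measurement often depends on the quantity being measured, whereas deconvolution rests on the assumption that it does not. The purpose of this paper is to extend the limit theory of local polynomial deconvolution to errors whose distribution changes with the unobserved covariate, and to determine how irregular that change can be before the rate of convergence deteriorates.

We observe an i.i.d. sample $(W_1,Y_1),\dots,(W_n,Y_n)$ distributed like $(W,Y)$, where $W=X+U$. The goal is to estimate $m(x)=E(Y|X=x)$, or a derivative $m^{(\nu)}(x)$, at a point $x$. When $U$ is independent of $(X,Y)$ and its characteristic function decays like $|t|^{-\beta}$, the optimal rate for a function of smoothness $s$ is $n^{-s/(2s+2\beta+1)}$; see Fan and Truong (1993). Delaigle, Fan and Carroll (2009), hereafter DFC, constructed local polynomial estimators of every order for this model. Their Theorem 3.1 shows that these are asymptotically normal and have the bias of the error-free estimators.

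We assume only that $U$ and $Y$ are independent *given* $X$. The conditional law of $U$ is known and satisfies Condition A of section 2.2. An example is $U=\sigma(X)U_0$, where $U_0$ is Laplace or Gamma, $X$ is bounded, and $\sigma$ is any known measurable function bounded away from zero and infinity.

Theorem 3.1 below establishes asymptotic normality in this setting and contains the theorem of DFC. Theorem 3.2 gives the rate

$$
\Psi_n=n^{-s/(2s+2\beta+1)}+\rho_n,\qquad \rho_n=n^{-(a+\alpha)/(2\alpha+2\beta)}. \tag{1.1}
$$

Here $a\in[0,\beta)$ is the smoothness of the error law as a function of $X$, and $\alpha\in[0,s]$ is the smoothness of the design density. Theorem 3.3 shows that neither term can be improved over Hölder balls of Laplace or Gamma scale functions. On small such balls, the classical rate is therefore attainable if and only if

$$
a(2s+2\beta+1)+\alpha(2\beta+1)\ \ge\ 2s\beta. \tag{1.2}
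$$

Thus smoothness of the design can replace smoothness of the error law. When $\alpha=s$, the error law need not even be continuous in $X$.

Work on adaptation and inference has kept the independence assumption; see Comte and Taupin (2007), Delaigle, Hall and Jamshidi (2015), Chichignoud et al. (2017) and Kato and Sasaki (2019). Delaigle and Meister (2007) and Zhao, Liu and Wang (2026) let the error law depend on *observed* quantities, which preserves a convolution structure. For dependence on $X$ itself, Hu and Schennach (2008) obtain identification from instruments, Staudenmayer, Ruppert and Buonaccorsi (2008) and Sarkar, Mallick and Carroll (2014) give Bayesian methods, and Evdokimov and Zeleneev (2024) treat small errors. The closest setting is that of Delaigle, Meister and Zhang (2026), on nonparametric curve estimation with conditionally heteroscedastic error variances. To our knowledge, these papers contain neither a limit theorem at the classical deconvolution rate for errors that depend on $X$ and do not shrink with $n$, nor the rate (1.1).

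The form of our estimator is due to DFC. The analytic tools are classical: Galerkin approximation of second-kind equations (Kress, 2014), used in statistical inverse problems by Cohen, Hoffmann and Reiss (2004), and smoothing of rough symbols (Taylor, 1991).

## 2 Methodology

We write $g^{\rm ft}(t)=\int e^{-itz}g(z)\,dz$, and $\langle\cdot,\cdot\rangle$ for the inner product of real $L^2(\mathbb R)$. The Sobolev space of order $\beta$ is $H^\beta$, and $\Pi_N$ is the orthogonal projection onto functions whose Fourier transform vanishes outside $[-N,N]$. For $a>0$, $C^a$ is the Hölder space of functions with $\lceil a\rceil-1$ bounded derivatives, the last being Hölder continuous with exponent $a+1-\lceil a\rceil$. The space $C^0$ consists of all bounded measurable functions, with the supremum norm. Generic positive constants are denoted by $C$ and $c'$.

### 2.1 The estimator for independent errors

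For a kernel $K$ and a bandwidth $h$, put $K_k(u)=u^kK(u)$ and $\ell_k(z)=h^{-1}K_k\{(z-x)/h\}$. Given score functions $L_0,\dots,L_{2p}$, define

$$
\widehat{\boldsymbol S}_n=\Big\{n^{-1}\sum_{j=1}^nL_{k+l}(W_j)\Big\}_{0\le k,l\le p},\qquad
\widehat{\boldsymbol T}_n=\Big\{n^{-1}\sum_{j=1}^nY_jL_k(W_j)\Big\}_{0\le k\le p},
$$

and, for $0\le\nu\le p$,

$$
\widehat m^{(\nu)}(x)=\nu!\,h^{-\nu}\boldsymbol e_{\nu+1}^\top\widehat{\boldsymbol S}_n^{-1}\widehat{\boldsymbol T}_n. \tag{2.1}
$$

Here $\boldsymbol e_j$ is the $j$th unit vector, and the estimator is set to zero if $\widehat{\boldsymbol S}_n$ is singular. For independent errors with characteristic function $\phi_0$, DFC take $L_k=D\ell_k$, where

$$
(D\ell)^{\rm ft}(t)=\ell^{\rm ft}(t)/\phi_0(t).
$$

### 2.2 Extension to dependent errors

Let $X$ have a density $f_X$ that vanishes outside a known closed interval $J$, possibly $\mathbb R$. Suppose that, for $z\in J$,

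$$
\phi(z,t)\equiv E(e^{itU}|X=z)=\lambda(z)\,\phi_0(t)\,\{1+r(z,t)\}, \tag{2.2}
$$

where $\lambda$ and $r$ are defined for all real arguments and $r(z,-t)=\overline{r(z,t)}$. Independent errors correspond to $\lambda\equiv1$ and $r\equiv0$.

**Condition A:**

(A1) $\phi_0$ is the characteristic function of a density $f_0$ and has no zeros. Also $t^\beta\phi_0(t)\to c\in\mathbb C\setminus\{0\}$ as $t\to+\infty$, for some $\beta>0$.

(A2) $\lambda$ is real, measurable and satisfies $0<\inf\lambda\le\sup\lambda<\infty$.

(A3) $r(z,t)$ is continuously differentiable in $t$ and vanishes for $z$ outside a compact interval $I$. For some $a\in[0,\beta)$, $\gamma>1/2$ and $C_r<\infty$,

$$
\|\partial_t^jr(\cdot,t)\|_{C^a}\le C_r(1+|t|)^{-\gamma-j},\qquad j=0,1.
$$

(A4) If $g\in L^1\cap L^2$ vanishes outside $J$ and $\int e^{itz}\phi(z,t)g(z)\,dz=0$ for all $t$, then $g=0$ almost everywhere.

Smoother dependence on $z$ is covered by taking $a$ close to $\beta$. The completeness condition (A4) is necessary for identification among all bounded measurable $m$. Indeed, suppose a real $g$ violates it. Take $f_X\propto|g|$ and $Y\in\{-1,1\}$. Then the two functions $m=\pm\frac12\operatorname{sign}(g)$ give the same law of $(W,Y)$.

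**Proposition 2.1.** *Let $U=\sigma(X)U_0$, with $U_0$ independent of $(X,Y)$. Suppose that $\sigma\in C^a$ for some $a\in[0,\beta)$, that $\inf\sigma>0$, and that $\sigma=1$ outside a compact interval. Then Condition A holds, with $\lambda=\sigma^{-\beta}$ and $\gamma=1$, in each of the following cases:*

*(i) $\phi_0(t)=(1-it)^{-\beta}$ (Gamma errors), for any $J$;*

*(ii) $\phi_0(t)=(1+t^2)^{-1}$ (Laplace errors, $\beta=2$), if $J$ is bounded or $\|\sigma-1\|_\infty$ is small enough.*

When $J$ is bounded, the requirement that $\sigma=1$ far away is no restriction, since $\sigma$ can be extended from $J$.

Condition A is not confined to scale families. For instance, let a Laplace error be replaced by a normal error with characteristic function $\phi_1(t)=e^{-t^2}$ with probability $\pi(X)$, where $\pi\in C^a$ has compact support and $\sup\pi<1/2$. Then $\lambda=1-\pi$ and $r=\pi\phi_1/\{(1-\pi)\phi_0\}$. The operator $R$ below has norm less than one, which implies (A4) by (A.2) in the appendix.

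Define

$$
R\ell(z)=\frac1{2\pi}\int e^{itz}r(z,t)\ell^{\rm ft}(t)\,dt.
$$

For sufficiently smooth $\ell$, (2.2) gives

$$
E\{D\ell(W)|X=z\}=\lambda(z)\{\ell(z)+R\ell(z)\}.
$$

The factor $\lambda$ is harmless, however rough it is. It only changes the design from $f_X$ to $\lambda f_X$, and local polynomials adapt to the design. The term $R\ell_k$ is not concentrated near $x$ and has to be removed.

**Lemma 2.1.** *Under Condition A, one can change $r(z,t)$ for $z\notin J$, enlarging $I$ and $C_r$ if necessary, so that (A3) still holds and $1+R$ is invertible on $L^2$.*

From now on $r$ is chosen in this way. The exact correction to $\ell$ would be $v=-(1+R)^{-1}R\ell$. But $v$ inherits the roughness of $r$, so $Dv$ need not exist, and we use a band-limited approximation instead.

Fix $\chi\in C_c^\infty$ with $\chi=1$ on $I$, and a cut-off $N$. Given $\ell$, let $u$ solve the linear equation

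$$
u=\Pi_Nu,\qquad \Pi_N\big[\lambda\{u+R(\chi u)+R\ell\}\big]=0. \tag{2.3}
$$

By Proposition A.1, the solution exists and is unique for large $N$. Let $u_k$ be the solution for $\ell=\ell_k$. Our estimator is (2.1) with

$$
L_k=D(\ell_k+\chi u_k). \tag{2.4}
$$

If $r\equiv0$, then $u_k=0$ and we recover the estimator of DFC.

## 3 Asymptotic normality

### 3.1 Conditions

Put $q=\lambda f_X$ and $\boldsymbol u=(1,u,\dots,u^p)^\top$, and define

$$
\boldsymbol S_h=\int\boldsymbol u\boldsymbol u^\top K(u)q(x+hu)\,du,\qquad
\boldsymbol\mu_h=\int\boldsymbol u\,u^{p+1}K(u)q(x+hu)\,du,
$$

$$
\boldsymbol T_h=\int\boldsymbol uK(u)(mq)(x+hu)\,du.
$$

**Condition B:**

(B1) $K$ is symmetric, $\int K=1$, $\int|u|^{2p+2}|K(u)|\,du<\infty$, and $K_k\in H^\beta$ for $0\le k\le2p$.

(B2) $f_X$, $m$ and $E(Y^2|X=\cdot)$ are bounded.

(B3) $m$ is $p+1$ times differentiable at $x$, one-sidedly if $x$ is an end point of $J$.

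(B4) $\boldsymbol S_h^{-1}$ exists and is bounded as $h\to0$.

(B5) For some $\alpha\ge0$, $\|(1-\Pi_N)(\chi g)\|_2=O(N^{-\alpha})$ for $g=f_X$ and $g=mf_X$.

Condition (B4) holds whenever $K\ge0$ and $f_X$ is bounded away from zero on at least one side of $x$. Condition (B5) holds if $f_X$ and $mf_X$ are $C^\alpha$ near the support of $\chi$. It holds with $\alpha=1/2$ if they have bounded variation there, and it always holds with $\alpha=0$.

Under (A1)–(A3) and (B2), the function

$$
V(w)=f_W(w)\,E[\{Y-m(x)\}^2|W=w]
$$

has a bounded continuous version (section A.1), and we use this version. Finally, let

$$
\boldsymbol S^*=\Big\{\frac1{2\pi|c|^2}\int|t|^{2\beta}K_k^{\rm ft}(t)\overline{K_l^{\rm ft}(t)}\,dt\Big\}_{0\le k,l\le p}.
$$

This matrix is real, and it is positive definite because $K_0,\dots,K_p$ are linearly independent.

### 3.2 Asymptotic results

**Theorem 3.1.** *Assume Conditions A and B, and that $V(x)>0$. Let $h\to0$, $nh^{2\beta+1}\to\infty$ and*

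$$
N\ge n^{1/(2\alpha+2\beta)},\qquad N^{\beta-a}h^{\beta+1/2}\to0. \tag{3.1}
$$

*If $r\equiv0$, conditions (B5) and (3.1) are not needed. Then*

$$
\frac{\widehat m^{(\nu)}(x)-m^{(\nu)}(x)-B_n}{\sqrt{V_n}}\ \xrightarrow{\ \mathcal L\ }\ N(0,1),
$$

*where*

$$
V_n=\boldsymbol e_{\nu+1}^\top\boldsymbol S_h^{-1}\boldsymbol S^*\boldsymbol S_h^{-1}\boldsymbol e_{\nu+1}\,\frac{(\nu!)^2V(x)}{nh^{2\beta+2\nu+1}}
$$

*and*

$$
\begin{aligned}
B_n&=\nu!h^{-\nu}\boldsymbol e_{\nu+1}^\top\boldsymbol S_h^{-1}\boldsymbol T_h-m^{(\nu)}(x)\\
&=\boldsymbol e_{\nu+1}^\top\boldsymbol S_h^{-1}\boldsymbol\mu_h\frac{\nu!}{(p+1)!}m^{(p+1)}(x)h^{p+1-\nu}+o(h^{p+1-\nu}).
\end{aligned}
$$

No continuity of $\lambda$ or $f_X$ is assumed. When $q$ is continuous at $x$, the constants take a familiar form. Let $\mu_j=\int u^jK(u)\,du$ and, with $0\le k,l\le p$, let $\boldsymbol S=(\mu_{k+l})$, $\widetilde{\boldsymbol S}=(\mu_{k+l+1})$, $\boldsymbol\mu=(\mu_{k+p+1})$ and $\widetilde{\boldsymbol\mu}=(\mu_{k+p+2})$.

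**Corollary 3.1.** *In Theorem 3.1, replace (B4) by the assumptions that $\boldsymbol S$ is nonsingular and that $q$ is continuous and positive at $x$. Then the conclusion holds, with*

$$
V_n\sim\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\boldsymbol S^*\boldsymbol S^{-1}\boldsymbol e_{\nu+1}\,\frac{(\nu!)^2V(x)}{\lambda^2(x)f_X^2(x)\,nh^{2\beta+2\nu+1}}.
$$

*(a) The bias satisfies*

$$
B_n=\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\boldsymbol\mu\,\frac{\nu!}{(p+1)!}m^{(p+1)}(x)h^{p+1-\nu}+o(h^{p+1-\nu}).
$$

*(b) If $p-\nu$ is even, and $q'(x)$ and $m^{(p+2)}(x)$ exist, then $B_n/(\nu!h^{p+2-\nu})$ converges to*

$$
\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\Big[\widetilde{\boldsymbol\mu}\,\frac{m^{(p+2)}(x)}{(p+2)!}+\big(\widetilde{\boldsymbol\mu}-\widetilde{\boldsymbol S}\boldsymbol S^{-1}\boldsymbol\mu\big)\frac{m^{(p+1)}(x)}{(p+1)!}\,\frac{q'(x)}{q(x)}\Big].
$$

Taking $\lambda\equiv1$ and $r\equiv0$ gives Theorem 3.1 of DFC. Their two bandwidth conditions are weakened to $nh^{2\beta+1}\to\infty$, and neither a condition on $\phi_0'$ nor a moment of $Y$ beyond the second is required.

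**Remark 3.1.** *Existence of a cut-off.* A sequence $N$ satisfying (3.1) exists if and only if $\rho_n^2nh^{2\beta+1}\to0$. For $h\asymp n^{-1/(2s+2\beta+1)}$, this is (1.2) with strict inequality. For the local linear estimator with Laplace errors and $s=2$, it reads $9a+5\alpha>8$. Under Proposition 2.1 it therefore suffices that $\sigma$ be Lipschitz, with no smoothness of the design. It also suffices that $f_X$ and $m$ be $C^2$, with $\sigma$ merely measurable.

**Remark 3.2.** *Boundary points.* With $K\ge0$, Theorem 3.1 covers jumps of $f_X$ and end points of its support. For independent errors it thus gives an explicit variance at the boundary, and $V(x)>0$ replaces the technical lower bound assumed in Theorem 3.3 of DFC.

### 3.3 Optimal rates

For $s>0$ and $0\le\alpha\le s$, let $\mathcal F=\mathcal F(s,\alpha,M)$ consist of the laws of $(X,Y)$ such that $f_X=0$ outside $J$ and

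$$
\|m\|_{C^s}\le M,\quad\|f_X\|_{C^\alpha}\le M,\quad E(Y^2|X)\le M,\quad\inf_{|z-x|\le1/M}f_X(z)\ge1/M.
$$

We measure the distance between pairs $(\lambda,r)$ and $(\lambda',r')$ by

$$
\|\lambda-\lambda'\|_\infty+\max_{j=0,1}\sup_{z,t}(1+|t|)^{\gamma+j}|\partial_t^j(r-r')(z,t)|. \tag{3.2}
$$

Given a pair as in Lemma 2.1, let $\mathcal N$ be the set of pairs within distance $\delta_0$ of it that satisfy (A2) and (A3) with the same $I$, $a$, $\gamma$ and $C_r$. Here $\delta_0>0$ is the constant supplied by Proposition A.1.

**Theorem 3.2.** *Assume Condition A and (B1), with $K\ge0$ and $p=\lceil s\rceil-1$, and let $a+\alpha>0$. Take $h=\Psi_n^{1/s}$ and $N=n^{1/(2\alpha+2\beta)}$. Then, for $0\le\nu\le p$,*

$$
\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup P\big\{|\widehat m^{(\nu)}(x)-m^{(\nu)}(x)|>B\,\Psi_n^{1-\nu/s}\big\}=0.
$$

*The supremum is over $\mathcal F$ and over all error laws (2.2) given by a pair in $\mathcal N$, the estimator being computed from that pair.*

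For the lower bound, let $U=\sigma(X)U_0$ with $U_0$ Laplace or Gamma as in Proposition 2.1. Take $J=\mathbb R$, and let $x$ be an interior point of $I$. Put

$$
\Sigma(a,\delta)=\{\sigma:\ \|\sigma-1\|_{C^a}\le\delta,\ \sigma=1\text{ outside }I\},
$$

$$
\mathcal R_n(\sigma,\nu,t)=\inf_{\widetilde m}\sup_{\mathcal F}P\{|\widetilde m-m^{(\nu)}(x)|\ge t\},
$$

where the infimum is over all estimators, which may use $\sigma$.

**Theorem 3.3.** *In this setting, let $0\le a<\beta$, $0\le\alpha\le s$ and $0<\delta<1$, and let $M$ be large enough. There is $c'>0$ such that*

*(i) $\displaystyle\liminf_{n\to\infty}\sup_{\sigma\in\Sigma(a,\delta)}\mathcal R_n(\sigma,0,c'\Psi_n)>0$;*

*(ii) $\displaystyle\liminf_{n\to\infty}\mathcal R_n\big(1,\nu,c'n^{-(s-\nu)/(2s+2\beta+1)}\big)>0$ for each integer $0\le\nu<s$.*

For small $\delta$, the pairs generated by $\Sigma(a,\delta)$ lie in the neighborhood $\mathcal N$ of $(1,0)$. Hence $\Psi_n$ is the exact minimax rate for $m(x)$ over this class. If $a=\alpha=0$, no estimator is uniformly consistent. Part (ii) is the familiar bound for independent errors. It shows that our derivative estimators are rate optimal under (1.2).

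## 4 Generalization to an estimated error distribution

An error in $(\lambda,r)$ is not amplified by the deconvolution.

**Proposition 4.1.** *Let the true pair be the center of $\mathcal N$. Suppose that the estimator is computed from a pair in $\mathcal N$ at distance $\delta_n\to0$ from it. Then Theorem 3.2 holds, for the true error law, with $\Psi_n+\delta_n$ in place of $\Psi_n$. Theorem 3.1, with (B5) and (3.1) imposed, holds if $\delta_n^2nh^{2\beta+1}\to0$.*

The proposition applies conditionally when the working pair is estimated from an independent sample. In the scale models, $\delta_n\le C\|\widehat\sigma-\sigma\|_\infty$, provided that $\widehat\sigma$ stays in a fixed $C^a$ ball, equals one outside $I$, and is used with the same modification in Lemma 2.1, if one is needed.

## 5 Concluding Remarks

Under Condition A, dependence of the error on the covariate can be removed by solving one linear equation for each score. Under (3.1), it changes the limit law only through the factor $\lambda$ and the function $V$. When (1.2) fails, the slower rate $\rho_n$ appears, and for Laplace and Gamma scale families it is unavoidable.

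We have not treated supersmooth errors, an order $\beta$ that changes with $X$, or a singularity of the error density whose location moves with $X$. When (1.2) fails, our lower bound matches the upper bound only for $\nu=0$. Data-driven choices of $h$ and $N$, and finite sample performance, remain to be studied.

## A Appendix

We give the main proofs first. They use Lemma A.1 and Proposition A.1, which are proved in section A.3 without reference to the theorems.

### A.1 Derivation of the estimator

Since $\iint|r|^2<\infty$, the operator $R$ is Hilbert–Schmidt on $L^2$. Its range consists of functions vanishing outside $I$. Its adjoint satisfies

$$
(R^*y)^{\rm ft}(-t)=\int_Ie^{itz}r(z,t)y(z)\,dz.
$$

For $y\in L^2$, this function of $t$ and its derivative are in $L^2$, so $R^*y\in L^1$. Lemma A.1 gives $\|R\ell\|_2\le C\|\ell\|_1$, and hence by duality

$$
\|R^*y\|_\infty\le C\|y1_I\|_2. \tag{A.1}
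$$

Let $g\in L^1\cap L^2$ vanish outside $J$. Comparing Fourier transforms by means of (2.2), we find that the signed measure $\int P(W\in\cdot\,|X=z)g(z)\,dz$ has density

$$
\mathcal Tg=f_0*\{(1+R^*)(\lambda g)\}. \tag{A.2}
$$

If $g$ is also bounded, then $\mathcal Tg$ is continuous and $\|\mathcal Tg\|_\infty\le C\|g\|_\infty$, by (A.1).

Let $Z$ be a function of $Y$ with $E(|Z|\,|X)$ bounded, and put $g_Z=E(Z|X=\cdot)f_X$. Conditional independence gives

$$
E\{ZL(W)\}=\int L\,\mathcal Tg_Z,\qquad L\in L^1\cup L^2. \tag{A.3}
$$

In particular, $V=\mathcal Tg_{\xi^2}$ with $\xi=Y-m(x)$, so $V$ is bounded and continuous.

By (A1), $\|D\ell\|_2\le C\|\ell\|_{H^\beta}$. Parseval's identity and (A.2) then give, for $\ell\in H^\beta$,

$$
E\{Z\,D\ell(W)\}=\langle\lambda(1+R)\ell,g_Z\rangle. \tag{A.4}
$$

Now let $u$ solve (2.3), and put $d=u+R(\chi u)+R\ell$. Since $\chi=1$ on $I$, we have $(1+R)(\ell+\chi u)=\ell+\chi d$. Since also $\Pi_N(\lambda d)=0$,

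$$
E\{Z\,D(\ell+\chi u)(W)\}-\langle\lambda\ell,g_Z\rangle=\langle\lambda d,(1-\Pi_N)(\chi g_Z)\rangle. \tag{A.5}
$$

The right side is a product of two small quantities. This is why $a$ and $\alpha$ add in $\rho_n$.

**Proof of Lemma 2.1.** By the Fredholm alternative, $\ker(1+R)$ and $\ker(1+R^*)$ have the same finite dimension. Let $(v_i)$ and $(y_i)$ be bases of these spaces. Each $y_i=-R^*y_i$ is integrable.

If $y\in\ker(1+R^*)$ vanishes outside $J$, then $\mathcal T(y/\lambda)=0$, so $y=0$ by (A4). The $y_i$ are therefore linearly independent on $\mathbb R\setminus J$. Choose $A_i\in C_c^\infty(\mathbb R\setminus J)$ and $G_i\in C_c^\infty(\mathbb R)$ with $\langle A_i,y_j\rangle=\langle G_i,v_j\rangle=1_{\{i=j\}}$.

Suppose that $(1+R)v+\sum_iA_i\langle G_i,v\rangle=0$. Pairing with $y_j$ gives $\langle G_j,v\rangle=0$ for all $j$. Hence $v\in\ker(1+R)$, and then $v=0$. The modified operator is thus injective, and so invertible. It is obtained by adding $\sum_iA_i(z)e^{-itz}G_i^{\rm ft}(-t)$ to $r$. This term vanishes for $z\in J$ and satisfies (A3) on a larger interval. $\square$

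**Proof of Proposition 2.1.** We have $r(z,t)=r_0\{\sigma(z),t\}$, where

$$
r_0(\sigma,t)=\Big(1+\frac{\sigma-1}{1-i\sigma t}\Big)^\beta-1\quad\text{(Gamma)},\qquad
r_0(\sigma,t)=\frac{\sigma^2-1}{1+\sigma^2t^2}\quad\text{(Laplace)}.
$$

For $\sigma$ in a compact subset of $(0,\infty)$, $|\partial_\sigma^k\partial_t^jr_0|\le C_k(1+|t|)^{-1-j}$ for $j=0,1$ and all $k$. This gives (A3). It also shows that the distance (3.2) is at most $C\|\sigma-\sigma'\|_\infty$. Conditions (A1) and (A2) are clear, so only (A4) remains.

Write $r_0(\sigma,t)=\int e^{itv}\Lambda(\sigma,v)\,dv$, with $\Lambda(\sigma,\cdot)\in L^2$. Then

$$
R^*y(w)=\int\Lambda\{\sigma(z),w-z\}y(z)\,dz. \tag{A.6}
$$

(i) The function $r_0(\sigma,\cdot)$ is analytic and $O\{(1+|t|)^{-1}\}$ in the upper half-plane. By the Paley–Wiener theorem, $\Lambda(\sigma,v)=0$ for $v<0$. If $\mathcal Tg=0$, then $y=\lambda g$ satisfies $y+R^*y=0$. On $I$ this is a homogeneous Volterra equation with a square integrable kernel, which has only the zero solution (Tricomi, 1957, chapter 1). So $y=0$ on $I$, and then $y=-R^*y=0$ everywhere.

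(ii) If $\|\sigma-1\|_\infty$ is small, then $\|R\|<1$, and (A4) follows from (A.2). Suppose instead that $J$ is bounded and that $\mathcal Tg=0$. The entire function

$$
F(w)=\int\{2\sigma(z)\}^{-1}e^{(w-z)/\sigma(z)}g(z)\,dz
$$

equals $\mathcal Tg(w)$ to the left of $J$, so it vanishes identically. Hence, for all $w$,

$$
0=F(w)-\mathcal Tg(w)=\int_{z<w}\sigma^{-1}(z)\sinh\{(w-z)/\sigma(z)\}g(z)\,dz.
$$

Differentiating twice gives, almost everywhere,

$$
\sigma^{-2}(w)g(w)=-\int_{z<w}\sigma^{-3}(z)\sinh\{(w-z)/\sigma(z)\}g(z)\,dz.
$$

Gronwall's inequality yields $g=0$. $\square$

### A.2 Proofs of the results of sections 3 and 4

Put $\omega_n=(nh^{2\beta+1})^{-1/2}$. For $h\le1$, we have $\|\ell_k\|_1\le C$ and $\|\ell_k\|_{H^\beta}\le Ch^{-\beta-1/2}$. Suppose that $N^{\alpha+\beta}\ge n^{1/2}$, and let $Z=1$ or $Z=Y$. Combining Proposition A.1 with (A.3), (A.5) and (B5), we obtain, for every $\varepsilon>0$,

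$$
\begin{aligned}
&\big|E\{ZL_k(W)\}-\langle\lambda\ell_k,g_Z\rangle\big|+\big[n^{-1}E\{Z^2(L_k-D\ell_k)^2(W)\}\big]^{1/2}\\
&\qquad\le\varepsilon\omega_n+C_\varepsilon n^{-1/2}N^{\beta-a}.
\end{aligned} \tag{A.7}
$$

If $r\equiv0$, the left side is zero. In all cases,

$$
n^{-1}E\{Z^2(D\ell_k)^2(W)\}\le C\omega_n^2. \tag{A.8}
$$

The entries of $\boldsymbol S_h$ and $\boldsymbol T_h$ are $\langle\lambda\ell_{k+l},g_1\rangle$ and $\langle\lambda\ell_k,g_Y\rangle$. We write

$$
\widehat{\boldsymbol\theta}=\widehat{\boldsymbol S}_n^{-1}\widehat{\boldsymbol T}_n,\qquad\boldsymbol\theta_h=\boldsymbol S_h^{-1}\boldsymbol T_h,\qquad\boldsymbol\theta=\{h^jm^{(j)}(x)/j!\}_{0\le j\le p}.
$$

**Proof of Theorem 3.1.** The Taylor remainder of order $p+1$ of $m$ at $x$ is $|z-x|^{p+1}$ times a bounded function that tends to zero at $x$. Dominated convergence gives

$$
\boldsymbol T_h-\boldsymbol S_h\boldsymbol\theta=h^{p+1}\boldsymbol\mu_h\frac{m^{(p+1)}(x)}{(p+1)!}+o(h^{p+1}). \tag{A.9}
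$$

This proves the expansion of $B_n$, and shows that $\boldsymbol\theta_h\to m(x)\boldsymbol e_1$.

By (3.1), the left side of (A.7) is $o(\omega_n)$. With (A.8), this shows that $\widehat{\boldsymbol S}_n-\boldsymbol S_h$ and $\widehat{\boldsymbol T}_n-\boldsymbol T_h$ are $O_P(\omega_n)$, where $\omega_n\to0$. Therefore

$$
\begin{aligned}
\widehat{\boldsymbol\theta}-\boldsymbol\theta_h
&=\widehat{\boldsymbol S}_n^{-1}\{(\widehat{\boldsymbol T}_n-\boldsymbol T_h)-(\widehat{\boldsymbol S}_n-\boldsymbol S_h)\boldsymbol\theta_h\}\\
&=\boldsymbol S_h^{-1}\Big[n^{-1}\sum_{j=1}^n\big\{\xi_jD\ell_k(W_j)-E\xi D\ell_k(W)\big\}\Big]_{0\le k\le p}+o_P(\omega_n),
\end{aligned} \tag{A.10}
$$

where $\xi_j=Y_j-m(x)$ and the second line uses (A.7) again.

Write $D\ell_k(w)=h^{-\beta-1}\kappa_{k,h}\{(w-x)/h\}$, so that $\kappa_{k,h}^{\rm ft}(t)=h^\beta K_k^{\rm ft}(t)/\phi_0(t/h)$. This is bounded in modulus by $C(1+|t|)^\beta|K_k^{\rm ft}(t)|$. It converges to $|t|^\beta K_k^{\rm ft}(t)/c$ for $t>0$, and to the same expression with $\bar c$ for $t<0$. Hence $\kappa_{k,h}\to\kappa_k$ in $L^2$, where $\kappa_0,\dots,\kappa_p$ have Gram matrix $\boldsymbol S^*$.

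For $\kappa\in L^2$, define

$$
Z_n(\kappa)=(nh)^{-1/2}\sum_{j=1}^n\big[\xi_j\kappa\{(W_j-x)/h\}-E\xi\kappa\{(W-x)/h\}\big].
$$

The $k$th entry of the bracket in (A.10) is $\omega_nZ_n(\kappa_{k,h})$. By (A.3),

$$
EZ_n^2(\kappa)\le\|V\|_\infty\|\kappa\|_2^2. \tag{A.11}
$$

First let $\kappa$ be bounded with compact support. Then $E\xi\kappa\{(W-x)/h\}=O(h)$, and continuity of $V$ gives $\operatorname{var}Z_n(\kappa)\to V(x)\|\kappa\|_2^2$.

To check the Lindeberg condition, fix $B$ and let $g^B=E(\xi^21_{\{|\xi|>B\}}|X=\cdot)f_X$. Since $nh\to\infty$, the Lindeberg sum of the uncentered terms is eventually at most

$$
\int\kappa^2(u)\,\mathcal Tg^B(x+hu)\,du,
$$

which tends to $\|\kappa\|_2^2\,\mathcal Tg^B(x)$. As $B\to\infty$, $g^B\to0$ boundedly, so $\mathcal Tg^B(x)\to0$ by (A.1), (A.2) and dominated convergence. Thus $Z_n(\kappa)$ converges in law to $N\{0,V(x)\|\kappa\|_2^2\}$.

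By (A.11), this extends to every $\kappa\in L^2$, and $Z_n(\kappa_{k,h})-Z_n(\kappa_k)=o_P(1)$. The Cramér–Wold device shows that $\{Z_n(\kappa_{k,h})\}_{0\le k\le p}$ converges in law to $N\{0,V(x)\boldsymbol S^*\}$.

Finally, the vectors $\boldsymbol S_h^{-1}\boldsymbol e_{\nu+1}$ are bounded and bounded away from zero. Every subsequence therefore has a further subsequence along which they converge to a nonzero limit, and along it (A.10) gives the stated limit law. $\square$

**Proof of Corollary 3.1.** Dominated convergence gives $\boldsymbol S_h\to q(x)\boldsymbol S$ and $\boldsymbol\mu_h\to q(x)\boldsymbol\mu$. This implies (B4), the variance formula and (a).

Under the assumptions of (b), $\boldsymbol S_h=q\boldsymbol S+hq'\widetilde{\boldsymbol S}+o(h)$. The argument for (A.9), taken one order further, gives

$$
\boldsymbol T_h-\boldsymbol S_h\boldsymbol\theta=h^{p+1}\boldsymbol\mu\frac{q\,m^{(p+1)}}{(p+1)!}+h^{p+2}\widetilde{\boldsymbol\mu}\Big\{\frac{q'm^{(p+1)}}{(p+1)!}+\frac{q\,m^{(p+2)}}{(p+2)!}\Big\}+o(h^{p+2}),
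$$

with all functions evaluated at $x$. Since $K$ is symmetric and $p-\nu$ is even, $\boldsymbol e_{\nu+1}^\top\boldsymbol S^{-1}\boldsymbol\mu=0$. Expanding $\boldsymbol S_h^{-1}$ gives (b). $\square$

**Proof of Theorem 3.2.** All bounds below are uniform over $\mathcal F$ and $\mathcal N$. Because $\alpha\le s$, (B5) holds uniformly. Because $K\ge0$ and $q$ is bounded below near $x$, $\|\boldsymbol S_h^{-1}\|\le C$ for small $h$. Also $\|\boldsymbol\theta\|\le C$, and Taylor's theorem gives $\|\boldsymbol T_h-\boldsymbol S_h\boldsymbol\theta\|\le Ch^s=C\Psi_n$.

With the given $h$ and $N$, we have $\omega_n\le\Psi_n$ and $n^{-1/2}N^{\beta-a}=\rho_n$. So (A.7) and (A.8) yield

$$
E\|\widehat{\boldsymbol S}_n-\boldsymbol S_h\|^2+E\|\widehat{\boldsymbol T}_n-\boldsymbol T_h\|^2\le C\Psi_n^2\to0.
$$

It follows that $\widehat{\boldsymbol\theta}-\boldsymbol\theta=\widehat{\boldsymbol S}_n^{-1}(\widehat{\boldsymbol T}_n-\widehat{\boldsymbol S}_n\boldsymbol\theta)=O_P(\Psi_n)$. Multiplying the $(\nu+1)$th entry by $\nu!h^{-\nu}$ gives the result. $\square$

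**Proof of Theorem 3.3.** Take $x=0$. Fix a smooth density $f$ with bounded derivatives of all orders, constant near $0$ and satisfying $f(z)\ge c'/(1+z^2)$. Let $Y\in\{-1,1\}$. The density of $(W,Y)$ at $(w,\pm1)$ is then $\mathcal T(f_X\pm mf_X)(w)/2$. Throughout, $\varepsilon$ is a sufficiently small fixed constant.

*Step 1: reduction.* We construct two models in $\mathcal F$ with the same $\sigma$. The first has $f_X=f$ and $|m|\le1/2$, and the two densities of $(W,Y)$ differ by $\pm(f_0*G)/2$ for some $G$.

When $|\sigma-1|\le1/8$, integrating over $w-z\in[1,2]$ shows that $\mathcal Tf(w)\ge c'/(1+w^2)$. Also $|\phi_0(t)|+|\phi_0'(t)|\le C(1+|t|)^{-\beta}$. As in Fan (1991), the chi-squared divergence for one observation is thus at most

$$
C\int(1+w^2)(f_0*G)^2(w)\,dw\le C\int(1+|t|)^{-2\beta}\big\{|G^{\rm ft}(t)|^2+|(G^{\rm ft})'(t)|^2\big\}\,dt. \tag{A.12}
$$

If this is $O(1/n)$, the maximal error probability of every test between the two models is bounded away from zero (Tsybakov, 2009, Theorem 2.2). Half the distance between the two target values is then a lower bound for estimation.

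*Step 2: the classical term.* Take $\sigma\equiv1$ and $h=n^{-1/(2s+2\beta+1)}$. Choose $\psi\in C_c^\infty$ such that $\psi^{(\nu)}(0)\ne0$ and $\psi^{\rm ft}$ vanishes at $0$ to an order at least $\beta+1$. Put $G(z)=\varepsilon h^s\psi(z/h)$, and compare $m=0$ with $m=G/f$, both with design $f$. The models lie in $\mathcal F$, the bound (A.12) is $O(h^{2s+2\beta+1})=O(1/n)$, and the $\nu$th derivatives at $0$ differ by $c'h^{s-\nu}$. This proves (ii). For (i), it remains to obtain the term $\rho_n$.

*Step 3: the kernel of $R^*$.* For $|\sigma-1|\le1/8$, the function $\Lambda$ in (A.6) is

$$
\Lambda(\sigma,v)=1_{\{v>0\}}e^{-v/\sigma}\sum_{k\ge1}\binom\beta k\Big(\frac{\sigma-1}\sigma\Big)^k\frac{v^{k-1}}{(k-1)!}\quad\text{(Gamma)},
$$

$$
\Lambda(\sigma,v)=\frac{\sigma^2-1}{2\sigma}e^{-|v|/\sigma}\quad\text{(Laplace)}.
$$

In both cases $\Lambda$ is smooth on $v>0$, $\Lambda(1,v)=0$, and $\partial_\sigma\Lambda(1,v)>0$ for $v>0$. Moreover, $|\partial_\sigma^j\Lambda|\le C_je^{-|v|/2}$ for all $j$. To see this, bound $\Lambda$ for complex $\sigma$ with $|\sigma-1|\le1/6$, using boundedness of the binomial coefficients, and apply Cauchy's estimates.

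*Step 4: an oscillating scale function.* Let $N=n^{1/(2\alpha+2\beta)}$. Take a nonzero $\zeta\in C_c^\infty$, supported in $I\cap(-\infty,0)$ and even about a point $z_1$. Put

$$
S(z)=\zeta(z)\sin\{N(z-z_1)\},\qquad\eta=\varepsilon N^{-a},\qquad\sigma=1+\eta S,\qquad G=\varepsilon N^{-\alpha}S.
$$

Then $\sigma\in\Sigma(a,\delta)$ and $\int G=0$. Since $S^{\rm ft}$ is a combination of a fixed Schwartz function centered at $N$ and at $-N$, the bound (A.12) is $O(N^{-2\alpha-2\beta})=O(1/n)$.

Consider the norm

$$
[y]=\max_{0\le j\le\lceil s\rceil}N^{-j}\sup_w(1+w^2)|y^{(j)}(w)|.
$$

We have $R^*y(w)=\int\Lambda\{\sigma(w-v),v\}y(w-v)\,dv$, and Step 3 gives $|\partial_w^j\Lambda\{\sigma(w-v),v\}|\le C\eta N^je^{-|v|/2}$ for $0\le j\le\lceil s\rceil$. Hence $[R^*y]\le C\eta[y]$, with $C$ independent of $n$ and $\varepsilon$.

The Neumann series therefore defines $y=(1+R^*)^{-1}G$, and

$$
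[y]\le C\varepsilon N^{-\alpha},\qquad[y-G+R^*G]\le C\eta^2\varepsilon N^{-\alpha}.
$$

Let $g=\sigma^\beta y=y/\lambda$. By (A.2), $\mathcal Tg=f_0*G$, and so $\int g=\int G=0$. Also $[g]\le C\varepsilon N^{-\alpha}$, which gives $\|g\|_{C^\alpha}\le C\varepsilon$ and $|g|\le f/2$.

*Step 5: the effect at the origin.* Fix an interval $I_0=[-b,b]$ lying strictly to the right of the support of $\zeta$. On $I_0$ we have $g=-R^*y$. In (A.6), $z$ then ranges over the support of $\zeta$, so $w-z$ is positive and bounded away from zero. Each derivative of $g$ is therefore $O(\varepsilon)$ on $I_0$, uniformly in $n$. Furthermore,

$$
g(0)=-\eta\varepsilon N^{-\alpha}\Big[\int\partial_\sigma\Lambda(1,-z)\zeta^2(z)\sin^2\{N(z-z_1)\}\,dz+O(\eta)\Big].
$$

The integral converges to $\frac12\int\partial_\sigma\Lambda(1,-z)\zeta^2(z)\,dz>0$, and $\eta\le\varepsilon$. Hence $|g(0)|\ge c'N^{-a-\alpha}=c'\rho_n$ for large $n$.

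Fix a smooth $m_0$ supported in the interior of $I_0$, with $|m_0|\le m_0(0)=1/4$. Compare the models

$$
(f_X,m)=(f,\ m_0)\qquad\text{and}\qquad(f_X,m)=\Big(f+g,\ \frac{m_0f}{f+g}\Big).
$$

Both lie in $\mathcal F$ for large $M$. They have the same product $mf_X$, so their densities differ by $\mathcal Tg/2=(f_0*G)/2$. Their regression functions differ at $0$ by $|g(0)|/[4\{f(0)+g(0)\}]\ge c'\rho_n$. Step 1 completes the proof. $\square$

**Proof of Proposition 4.1.** Let $(\lambda',r')$ be the working pair, and let $R'$, $u$ and $d$ be computed from it. By (A.4), the right side of (A.5) becomes

$$
\langle\lambda'd,(1-\Pi_N)(\chi g_Z)\rangle+\langle(\lambda-\lambda')d,\chi g_Z\rangle+\langle\lambda(R-R')(\ell+\chi u),\chi g_Z\rangle.
$$

The first term is bounded as before. Lemma A.1(i), applied to $r-r'$, and (A.15) show that the other two are $O(\delta_n)$ for $\ell=\ell_k$. Thus (A.7) holds with an additional term $C\delta_n$, and the proofs of Theorems 3.1 and 3.2 go through. $\square$

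### A.3 Technical results

Let $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$ for $j\ge1$. For $y\in L^2$ and $N\ge1$, put $w_j=\min(2^j,N)^\beta$ and

$$
\|y\|_*=\sum_{j\ge0}2^{-j\gamma}\|\Delta_jy\|_2,\qquad\|y\|_{(N)}^2=\sum_{j\ge0}w_j^2\|\Delta_jy\|_2^2.
$$

Since $\|\Delta_jy\|_2\le C2^{j/2}\|y\|_1$ and $\gamma>1/2$, we have $\|y\|_*\le C\min(\|y\|_1,\|y\|_2)$. Also, uniformly in $N$,

$$
\|y\|_{(N)}\asymp\|\Pi_Ny\|_{H^\beta}+N^\beta\|(1-\Pi_N)y\|_2\le C\|y\|_{H^\beta}. \tag{A.13}
$$

**Lemma A.1.** *(i) Let $R_b$ be defined like $R$, with $r$ replaced by a function $b$ such that $|\partial_t^ib(z,t)|\le B(1+|t|)^{-\gamma-i}$ for $i=0,1$. Then $\|R_b\Delta_jy\|_2\le CB2^{-j\gamma}\|\Delta_jy\|_2$. In particular, under (A3), $\|Ry\|_2\le C\|y\|_*$.*

*(ii) Under (A3), for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\ge1$ and $y\in L^2$,*

$$
\|Ry\|_{(N)}\le\varepsilon\|y\|_{(N)}+C_\varepsilon N^{\beta-a}\|y\|_*.
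$$

*The constants depend on $r$ only through $a$, $\gamma$ and $C_r$.*

*Proof.* (i) Choose a smooth $\psi_j$ with values in $[0,1]$ and $|\psi_j'|\le C2^{-j}$. Let it equal one on the frequency set of $\Delta_j$ and be supported in $2^{j-2}\le|t|\le2^{j+1}$, or in $|t|\le2$ when $j=0$. Then

$$
R_b\Delta_jy(z)=\int b_j(z,v)\Delta_jy(z+v)\,dv,\qquad b_j(z,v)=\frac1{2\pi}\int e^{-itv}b(z,t)\psi_j(t)\,dt.
$$

Plancherel's identity gives $\int(1+4^jv^2)|b_j(z,v)|^2\,dv\le CB^22^{j-2j\gamma}$. By the Cauchy–Schwarz inequality,

$$
|R_b\Delta_jy(z)|^2\le CB^22^{j-2j\gamma}\int\frac{|\Delta_jy(z+v)|^2}{1+4^jv^2}\,dv.
$$

Integrating over $z$ proves (i).

(ii) If $a=0$, use $\|Ry\|_{(N)}\le N^\beta\|Ry\|_2$ and (i). Suppose that $a>0$.

Let $\varphi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near $0$. Let $r_k(\cdot,t)$ be the convolution of $r(\cdot,t)$ with $2^{k-3}\varphi(2^{k-3}\cdot)$. All moments of $\varphi$ of positive order vanish, so $b=r-r_k$ satisfies the assumption of (i) with $B=C2^{-ka}$.

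If $j\le k-3$, the Fourier transform of $R_{r_k}\Delta_jy$ is supported in $[-2^{k-2},2^{k-2}]$. Hence $\Delta_kR\Delta_jy=\Delta_kR_{r-r_k}\Delta_jy$. Applying (i) to $r-r_k$ for these $j$, and to $r$ for the others, we get

$$
\|\Delta_kRy\|_2\le C2^{-ka}\|y\|_*+C\sum_{j\ge k-2}2^{-j\gamma}\|\Delta_jy\|_2.
$$

Since $0<a<\beta$, we have $\sum_kw_k^22^{-2ka}\le CN^{2(\beta-a)}$. Also $w_k\le4^\beta w_j$ for $k\le j+2$. Minkowski's inequality therefore gives

$$
\|Ry\|_{(N)}\le CN^{\beta-a}\|y\|_*+C\sum_j(j+3)^{1/2}2^{-j\gamma}w_j\|\Delta_jy\|_2.
$$

For $j_0$ large enough, independently of $N$, the terms with $j>j_0$ contribute at most $\varepsilon\|y\|_{(N)}$. The remaining terms contribute at most $C_\varepsilon\|y\|_*$. $\square$

**Proposition A.1.** *Assume Condition A, with $1+R$ invertible. There are $\delta_0>0$ and $N_0$ such that, for every pair in $\mathcal N$, every $N\ge N_0$ and every $\ell\in L^1\cap H^\beta$, equation (2.3) has a unique solution $u$. With $d=u+R(\chi u)+R\ell$, and for every $\varepsilon>0$,*

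$$
\|\chi u\|_{H^\beta}+N^\beta\|d\|_2\le\varepsilon\|\ell\|_{H^\beta}+C_\varepsilon N^{\beta-a}\|\ell\|_1, \tag{A.14}
$$

$$
\|u\|_2+\|d\|_2\le C\|\ell\|_1. \tag{A.15}
$$

*The constants do not depend on $N$, $\ell$ or the pair.*

*Proof.* Put $Qy=R(\chi y)$, which is a compact operator. If $y+Qy=0$, then $y$ vanishes outside $I$, so $\chi y=y$ and $(1+R)y=0$. Thus $1+Q$ is injective, and hence invertible.

Let $P_N$ be the orthogonal projection onto the range of $\Pi_N$ for the inner product $\langle\lambda\,\cdot,\cdot\rangle$. By (A2) and the best approximation property,

$$
\|(1-P_N)y\|_2\le C\|(1-\Pi_N)y\|_2.
$$

Equation (2.3) is equivalent to $(1+P_NQ)u=-P_NR\ell$. Compactness gives $\|(1-\Pi_N)Q\|\to0$. So $1+P_NQ=1+Q-(1-P_N)Q$ has a uniformly bounded inverse for $N\ge N_0$.

Moving to another pair in $\mathcal N$ changes $R$ and $Q$ by at most $C\delta_0$ in norm, by Lemma A.1(i), and keeps $\lambda$ between fixed positive bounds. For small $\delta_0$, the inverses of $1+R$ and $1+P_NQ$ are therefore bounded uniformly over $\mathcal N$.

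Now fix a pair in $\mathcal N$ and let $v=-(1+R)^{-1}R\ell$. By Lemma A.1(i), $\|v\|_2\le C\|\ell\|_1$, and so $\|\ell+v\|_*\le C\|\ell\|_1$. Apply Lemma A.1(ii) to $v=-R(\ell+v)$. The norm $\|v\|_{(N)}$ is finite, so for $\varepsilon\le1/2$ it can be absorbed on the left, giving

$$
\|v\|_{(N)}\le C\varepsilon\|\ell\|_{H^\beta}+C_\varepsilon N^{\beta-a}\|\ell\|_1. \tag{A.16}
$$

Since $v$ vanishes outside $I$, we have $Qv=Rv$. It follows that

$$
(1+P_NQ)(u-v)=-(1-P_N)v,\qquad d=(1+Q)(u-v).
$$

Consequently,

$$
\|u-v\|_2+\|d\|_2\le C\|(1-\Pi_N)v\|_2\le C\min\{N^{-\beta}\|v\|_{(N)},\ \|\ell\|_1\},
$$

which gives (A.15). Finally, $u=\Pi_Nv+\Pi_N(u-v)$, so by (A.13),

$$
\|u\|_{H^\beta}\le\|\Pi_Nv\|_{H^\beta}+CN^\beta\|u-v\|_2\le C\|v\|_{(N)}.
$$

Multiplication by $\chi$ is bounded on $H^\beta$. Combining the last two displays with (A.16), and renaming $\varepsilon$, proves (A.14). $\square$
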